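# Optimal Hardness of Building Probabilistic Label Trees for Sparse Multi-label Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of training a probabilistic label tree (PLT) depends on how the labels are arranged in the tree. Finding the cheapest tree is NP-hard, but this leaves room for good approximations, especially when each example has at most $k$ labels and $k$ is small. We prove that, for every sufficiently large fixed $k$, it is NP-hard to approximate the minimum training cost within a factor of $2^{c\sqrt{\log k}}$, where $c>0$ is an absolute constant. Unless P = NP, this excludes every constant ratio and every ratio polylogarithmic in $k$. We verify that the bound is optimal up to the value of $c$. The same hardness holds for the prediction cost of PLTs, for binary merging of sets, and for document reordering in inverted indexes.

## 1 Introduction

Systems that tag documents or recommend products may choose among millions of labels, of which only a handful apply to any one example. Updating one model per label on every example is then too expensive. Probabilistic label trees (Jasinska et al., 2016; Jasinska-Kobus et al., 2020) avoid this by placing the labels at the leaves of a tree, as hierarchical softmax does for multi-class problems (Morin and Bengio, 2005). An example updates the root and the children of those nodes that have one of its labels below them.

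Labels that occur together should therefore share long paths. Implementations build the tree heuristically, for example by recursive clustering (Prabhu et al., 2018). Jasinska-Kobus et al. (2020) list the choice of the tree, with training and prediction costs taken into account, as the first of their open problems. We study how close an efficient algorithm can come to the cheapest tree on $k$-sparse data, that is, data with at most $k$ labels per example.

### 1.1 Main contribution

We describe the results below, together with the earlier work closest to them.

#### 1.1.1 Hardness of approximation

Busa-Fekete et al. (2019) showed that minimizing the training cost exactly is NP-hard. They gave an $O(\log m)$-approximation for $m$ labels and nearly optimal trees for $k=1$. Up to a constant factor, the problem coincides with the binary merging problem of Ghosh et al. (2015), who obtained NP-hardness, a logarithmic ratio, and a ratio linear in $k$. These hardness results concern exact optimization only.

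We prove NP-hardness of approximation within $2^{\Omega(\sqrt{\log k})}$ (Theorem 1). This factor grows faster than every power of $\log k$. The reduction is deterministic.

#### 1.1.2 The reduction

The proof has two parts. The first shows that label trees can simulate a scheduling problem in which groups of items merge while acquiring resources. The number of resources held by a group corresponds to the logarithm of the size of a subtree.

The second part builds a hard scheduling instance with $2^h$ kinds of items. A cheap schedule must put items of all kinds into common groups at the very beginning. There are then $h$ further scales. In a negative instance, the $l$-th scale separates the kinds whose highest differing bit is $l$. Groups never split, so these separations accumulate to a loss of about $2^h$. Each scale multiplies the number of labels per example by only $2^{O(h)}$, which gives $k=2^{O(h^2)}$.

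The only deep results used are the theorems of Håstad (2001) and Raz (1998). Our use of projection games resembles that of Feige and Reichman (2004). The keys in Section 4.2 follow the idea of replicated secret sharing (Ito et al., 1989).

#### 1.1.3 Consequences and optimality

The hardness extends to the prediction cost and to binary merging. It also extends to bipartite minimum logarithmic arrangement, the model of index compression for which Dhulipala et al. (2016) proved exact NP-hardness. To certify that our exponent cannot be raised, we include a matching upper bound, assembled from standard rounding tools.

### 1.2 Organization of the paper

Section 2 defines the problem and states the main theorem. Section 3 relates label trees to schedules, and Section 4 constructs and analyzes the hard instances. Section 5 treats consequences and optimality, and Section 6 summarizes. Technical proofs are in the appendices.

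## 2 Problem statement

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. A label matrix $Y\in\{0,1\}^{n\times m}$ describes $n$ examples and $m\ge2$ labels. We identify an example with its set of positive labels. The matrix is *$k$-sparse* if all these sets have size at most $k$. We assume that every label occurs in some example.

For a set $S$ of labels, let $f(S)$ be the number of examples that meet $S$. The function $f$ is monotone and subadditive. A label tree $T$ is a rooted tree, with arbitrary degrees, whose leaves are the labels. We denote its root by $r_T$, the parent of a node $v$ by $\mathrm{pa}(v)$, and the number of children of $v$ by $\deg_v$. We write $f(v)$ for the value of $f$ on the labels below $v$. The training cost is the total number of classifier updates:

$$
c(T,Y)=n+\sum_v \deg_v f(v)=n+\sum_{v\ne r_T}f(\mathrm{pa}(v)).
$$

Let $\mathrm{OPT}(Y)=\min_T c(T,Y)$.

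**Theorem 1.** *There are absolute constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate $\mathrm{OPT}(Y)$ on $k$-sparse matrices within a factor of $2^{c\sqrt{\log k}}$.*

We use two elementary bounds. Suppose that subtrees with label sets $S_1,S_2,\dots$ are joined by a binary tree in which $S_j$ has depth $d_j$. By subadditivity, the new nodes cost at most

$$
2\sum_j d_j f(S_j). \tag{1}
$$

In the other direction, $x\log(y/x)\le y$ for $0<x\le y$, so every tree satisfies

$$
\sum_{v\ne r_T} f(v)\log\frac{f(\mathrm{pa}(v))}{f(v)}\le c(T,Y). \tag{2}
$$

## 3 Label trees and schedules

A *scheduling instance* consists of a set $I$ of items, a set $[N]$ of coordinates, and a list of at least two tasks. A task $e$ has a nonempty set of *members* $I_e\subseteq I$, a nonempty *demand* $D_e\subseteq[N]$, and a rational weight $\mu_e>0$. Every item is a member of some task. Put $\Psi=\sum_e\mu_e|I_e|$.

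**Definition 1 (State).** A *state* is a partition $\Pi$ of $I$ together with a set $C(S)\subseteq[N]$ for each block $S\in\Pi$. We say that $S$ *holds* the coordinates in $C(S)$. The *width* of the state is $\max_S|C(S)|$, and its *load* is

$$
\Phi=\sum_e\mu_e\,\bigl|\{S\in\Pi:\ S\cap I_e\ne\emptyset,\ D_e\not\subseteq C(S)\}\bigr|.
$$

Thus a task pays for each block that it meets, unless that block holds its entire demand.

**Definition 2 (Schedule).** A *schedule* is a sequence of states numbered $0,\dots,L$. State 0 consists of singletons holding nothing, all later states have positive width, and state $L$ has one block holding $[N]$. For $j<L$, each block $S$ of state $j$ lies in a block $S'$ of state $j+1$ with $C(S)\subseteq C(S')$.

**Lemma 1.** *Fix positive integers $N$ and $\kappa$. From a scheduling instance with $N$ coordinates one can construct a $(\kappa\max_e|I_e|)$-sparse matrix $Y$ and a number $\Gamma>0$ with the following properties.*

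*(a) If a schedule has widths $s_j$ and loads $\Phi_j$, then some binary tree $T$ satisfies*

$$
c(T,Y)\le 14\,\Gamma\sum_{j=0}^{L-1}s_{j+1}\left(\Phi_j+\frac{\Psi}{\kappa}\right).
$$

*(b) For any integers $2\le\tau_0<\dots<\tau_h\le N$ there are states $(\Pi_l,C_l)$, $l=0,\dots,h$, of widths at most $4\tau_l$, such that $\Pi_l$ refines $\Pi_{l+1}$ and the loads satisfy*

$$
\sum_{l=0}^h\tau_l\Phi_l\le 8(h+1)\,\frac{\mathrm{OPT}(Y)}{\Gamma}.
$$

*The construction takes time polynomial in the size of the instance and in $\max_e\mu_e/\min_e\mu_e$.*

The proof is in Appendix A. It replaces each item by one label for every point of $\mathbb F_q^N$. A task becomes a family of examples, each spread along a short arithmetic progression in the directions $D_e$. A subtree captures such progressions only by extending in all these directions, and each direction multiplies its size by a power of $q$. Part (b) shows that no tree, however irregular, escapes this trade-off.

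## 4 Hardness of finding a cheap tree

### 4.1 A hidden coloring problem

We start from the following consequence of known PCP results, proved in Appendix B.

**Lemma 2.** *There is an absolute constant $\gamma>0$ with the following property. Fix integers $\nu,r\ge2$, and let $K=\mathbb F_2^{2\nu}$ and $R=|K|$. From a 3SAT formula one can compute in polynomial time a set $\Omega$ and a distribution on tuples $((a_1,x_1),\dots,(a_r,x_r))\in(\Omega\times K)^r$, called tests. All nonzero probabilities are at least inverse polynomial, each entry $(a_j,x_j)$ is uniform on $\Omega\times K$, and the following hold.*

*(i) If the formula is satisfiable, there is a map $\alpha:\Omega\to K$ such that the expected number of distinct values among $x_j+\alpha(a_j)$, $j\in[r]$, is at most $2\sqrt R$.*

*(ii) If it is unsatisfiable, then for all $j\ne j'$ and every $\varphi:\Omega\times K\to[0,\infty)$ with $\sum_x\varphi(a,x)\le\lambda$ for all $a$,*

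$$
\mathbb E\,[\varphi(a_j,x_j)\varphi(a_{j'},x_{j'})]\le\lambda^2R^{-\gamma-3/2}.
$$

We think of $x+\alpha(a)$ as a color. In the positive case each color is used exactly once for each $a$, and yet a test sees few colors. In the negative case, any coloring that uses each color only a few times for each $a$ makes the tests see many colors.

### 4.2 The construction

Fix an integer $h\ge2$ and put $G=2^h$. Let $\nu\ge2$ be the least integer for which $R=4^\nu$ satisfies $R^\gamma\ge G^{10}$. Set

$$
r=G^6\sqrt R,\qquad Q=400G^2,\qquad B=(2R)^h,\qquad \Delta=R^h .
$$

Note that $R=2^{O(h)}$. Apply Lemma 2 with these $\nu$ and $r$.

**Slots and sites.** A *slot* is a pair $(\sigma,x)\in\{0,1\}^h\times K^h$, and $\sigma$ is its *pattern*. There are $B$ slots. A *site* is a pair $z=(z^0,z^1)\in K^h\times K^h$. It *contains* the slot $(\sigma,x)$ if $x_l=z_l^{\sigma_l}$ for all $l\in[h]$. Each site contains $G$ slots, one of each pattern, and each slot lies in $\Delta$ sites.

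Two slots are *compatible* if some site contains both. Compatible slots $(\sigma,x)$ and $(\sigma',x')$ satisfy

$$
\sigma_l=\sigma'_l\ \Longrightarrow\ x_l=x'_l. \tag{3}
$$

**Items.** A *key* for a slot is a function from the $\Delta$ sites containing it to $[Q]$. A *type* is a slot together with a key, so each slot has $Q^\Delta$ types. An item is a pair consisting of a vector $a\in\Omega^h$ and a type $(\sigma,x,\xi)$. Its $l$-th *symbol* is $(a_l,\sigma_l,x_l)$. The symbol is *explicit* if $\sigma_l=1$ and *hidden* if $\sigma_l=0$.

**Coordinates.** The coordinates are divided into levels $0,\dots,h$, and all the sets introduced here are disjoint. Let $N_l$ be the number of coordinates of level at most $l$, and let $N=N_h$.

- Put $t_0=GQ^{\Delta-1}$ and $\tau_0=Gt_0$. Level 0 consists of one coordinate for each type, and a set $H_0$ of size $5\tau_0$. We identify a type with its coordinate.
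- For $l\in[h]$, put $t_l=G^6N_{l-1}$ and $\tau_l=G^3t_l$. Level $l$ consists of sets $D_{l,c}$ of size $t_l$, one for each $c\in K$, and a set $H_l$ of size $5\tau_l$.

**Tasks.** Each family of tasks is given by a total weight and a random experiment. Every outcome yields one task, whose weight is the total weight times the probability of the outcome.

1. *Type tasks*, of total weight $1/t_0$. Choose a uniform item. It is the only member, and the demand is its type.

2. *Site tasks*, of total weight $1/(Bt_0)$. Choose a uniform $a\in\Omega^h$ and a uniform function $\psi$ from all sites to $[Q]$. There is one member for each slot, namely the item with vector $a$, that slot, and the key obtained by restricting $\psi$. The demand is $H_0$.

3. *Color tasks of level $l\in[h]$*, of total weight $1/t_l$. Choose a uniform item whose $l$-th symbol is explicit. It is the only member, and the demand is $D_{l,x_l}$.

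4. *Test tasks of level $l\in[h]$*, of total weight $1/(\sqrt R\,\tau_l)$. Choose uniform symbols for positions $l+1,\dots,h$, called the *suffix*. Independently choose a test. Form $r$ items with this common suffix. The $l$-th symbol of the $j$-th item is hidden and is given by the $j$-th entry of the test. Its symbols in positions below $l$ and its key are uniform, independently for each $j$. These items are the members, and the demand is $H_l$.

A uniform member of a random site task is a uniform item. Given this member, the key of the member in any incompatible slot is still uniform, because the two keys involve disjoint sets of sites.

Finally, set $\kappa=\lceil N/t_0\rceil$, and let $Y$ and $\Gamma$ be given by Lemma 1.

### 4.3 Satisfiable formulas

**Proposition 1.** *If the formula is satisfiable, then some binary tree has cost $O(h\Gamma)$.*

*Proof.* Let $\alpha$ be as in Lemma 2(i). Define the $l$-th color of an item by $\chi_l=x_l$ if its $l$-th symbol is explicit, and by $\chi_l=x_l+\alpha(a_l)$ if it is hidden.

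Call a site $z$ *true for $a$* if $z^1_l=z^0_l+\alpha(a_l)$ for all $l$. The $B/G$ true sites partition the slots. An item with vector $a$ whose slot lies in the true site $z$ has color vector $z^1$.

For each $a$, each site $z$ true for $a$, and each $b\in[Q]$, form a *base block*. It consists of the items with vector $a$, slot in $z$, and $\xi(z)=b$. The base blocks partition $I$, and each has exactly $t_0$ types. A site task meets exactly $B/G$ base blocks, because its members in a true site $z$ all have $\xi(z)=\psi(z)$.

After state 0, use the following states. The three middle rows are repeated for $l=1,\dots,h$ in turn.

| State | Blocks | Coordinates held | Width at most |
|---|---|---|---|
| $1$ | base blocks | the types in the block | $t_0$ |
| $2$ | unchanged | additionally $H_0$ | $6\tau_0$ |
| $(l,1)$ | classes of equal $(\chi_l,\dots,\chi_h)$ | all levels below $l$ | $N_{l-1}$ |
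| $(l,2)$ | unchanged | additionally $D_{l,\chi_l}$ | $2t_l$ |
| $(l,3)$ | unchanged | additionally $H_l$ | $7\tau_l$ |
| last | $I$ | all | $N$ |

This is a schedule. Its widths are nondecreasing and at least double every three states. Hence the sum of the widths up to any state is at most a constant times the width of that state.

We bound the contribution of each family to $\sum_j s_{j+1}\Phi_j$.

- Type tasks pay only in state 0 and contribute 1.
- Site tasks contribute 1 in state 0 and at most $6\tau_0(B/G)/(Bt_0)=6$ in state 1. They pay nothing afterwards.
- Color tasks of level $l$ pay only before state $(l,2)$. They contribute $O(t_l)/t_l=O(1)$.
- Test tasks of level $l$ meet at most $r$ blocks in the states before $(l,1)$. These states contribute $O(rN_{l-1})/(\sqrt R\tau_l)=O(1)$. In states $(l,1)$ and $(l,2)$ they meet at most $2\sqrt R$ blocks on average, by Lemma 2(i) and the common suffix. These two states contribute $O(1)$, and nothing is paid afterwards.

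The total is $O(h)$. Moreover,

$$
\Psi\le\frac2{t_0}+\sum_{l=1}^h\left(\frac1{t_l}+\frac{G^6}{\tau_l}\right)\le\frac{2h+2}{t_0},
\qquad\text{so}\qquad \frac{\Psi N}{\kappa}\le 2h+2. \tag{4}
$$

Since $\sum_j s_j=O(N)$, Lemma 1(a) gives the claim. ∎

### 4.4 Unsatisfiable formulas

**Proposition 2.** *If the formula is unsatisfiable, then $\mathrm{OPT}(Y)\ge G\Gamma/(800(h+1))$.*

*Proof.* Suppose not. Lemma 1(b) gives states $(\Pi_l,C_l)$ with nested partitions, widths at most $4\tau_l$, and

$$
\tau_l\Phi_l\le G/100\qquad(l=0,\dots,h). \tag{5}
$$

No block of $\Pi_l$ holds all of $H_l$, since $|H_l|=5\tau_l$. We will extract from $\Pi_0$ a coloring of hidden symbols and show that it contradicts (5) at a higher level.

*Step 1: items grouped together are mostly compatible.* Choose a random site task and a uniform member $i$ of it. Let $S$ be the block of $i$ in $\Pi_0$. Call $i$ *clean* if its type belongs to $C_0(S)$ and no member in a slot incompatible with that of $i$ has its type in $C_0(S)$.

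By (5) for the type tasks, the first condition fails with probability at most $(G/100)(t_0/\tau_0)=1/100$. Given $i$, the set $C_0(S)$ is fixed, and the member in each incompatible slot has a uniform type of that slot. Different slots have disjoint sets of types. By a union bound, the second condition fails with probability at most

$$
\frac{|C_0(S)|}{Q^\Delta}\le\frac{4G^2}{Q}=\frac1{100}.
$$

So a site task has at least $0.98B$ clean members on average. By (5) for the site tasks, it meets at most $B/100$ blocks of $\Pi_0$ on average.

*Step 2: leaders and followers.* Fix a site task. Its clean members in one block of $\Pi_0$ are pairwise compatible. By (3) they have distinct patterns, so there are at most $G$ of them. Call the one maximizing $\sum_l\sigma_l2^l$ the *leader*, and the others its *followers*. By Step 1, a random member of a random site task is a follower with probability at least $0.97$.

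The *level* of a follower is the largest position $l$ at which its pattern differs from that of its leader. At this position the follower is hidden and the leader is explicit. By (3), they have identical symbols in all positions above $l$. Fix $l\in[h]$ such that a random member is a follower of level $l$ with probability at least $0.97/h$.

Call an item *deficient* if its $l$-th symbol is explicit and its block in $\Pi_l$ does not hold all of $D_{l,x_l}$. By (5) for the color tasks, at most a $1/(100G^2)$ fraction of the items is deficient. Each leader has fewer than $G$ followers. Hence a random member follows a deficient leader with probability at most $1/(100G)\le1/(100h)$.

*Step 3: a fractional coloring.* Say that a member of a site task is *marked with $c\in K$* if it is a follower of level $l$, and its leader is not deficient and has $x_l=c$. For an item $i$, let $\varphi_c(i)$ be the probability that $i$ is marked with $c$ in a random site task conditioned on containing $i$. Then $\sum_c\varphi_c(i)\le1$. We need three further properties.

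First, a random member is marked with probability at least $0.96/h$, and only items hidden at position $l$ can be marked. These form half of all items, so

$$
\mathbb E\Bigl[\sum_c\varphi_c(i)\ \Big|\ \sigma_l=0\Bigr]\ge\frac1h. \tag{6}
$$

Second, a follower shares a block with its leader in $\Pi_0$, and therefore in $\Pi_l$. Thus

$$
\varphi_c(i)>0\ \Longrightarrow\ \text{the block of } i \text{ in }\Pi_l\text{ holds }D_{l,c}. \tag{7}
$$

Third, fix a suffix, that is, the symbols in positions above $l$. For $(a_l,x_l)\in\Omega\times K$, let $\bar\varphi_c(a_l,x_l)$ be the average of $\varphi_c$ over the items with this suffix and with $l$-th symbol $(a_l,0,x_l)$. We claim that

$$
\sum_{x_l\in K}\bar\varphi_c(a_l,x_l)\le G\qquad\text{for all } a_l \text{ and } c. \tag{8}
$$

Consider a site task whose vector agrees with $a_l$ and with the suffix. Exactly $(2R)^{l-1}$ of its members have this suffix and $l$-th symbol $(a_l,1,c)$. Every member with this suffix that is marked with $c$ follows one of them. So there are at most $G(2R)^{l-1}$ such marked members. Their expected number, over a uniform task of this kind, is exactly $(2R)^{l-1}\sum_{x_l}\bar\varphi_c(a_l,x_l)$. This proves (8).

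*Step 4: the tests meet too many blocks.* Choose a random test task of level $l$, with items $i_1,\dots,i_r$. Independently for each $j\in[r]$, give $j$ the color $c$ with probability $\varphi_c(i_j)$, and leave it uncolored with the remaining probability.

Each $i_j$ is uniform among the items hidden at position $l$. By (6), the expected number of colored indices is at least $r/h$.

Condition on the suffix. The lower symbols and the keys are chosen independently, so two different indices both receive $c$ with probability equal to the expected product of $\bar\varphi_c$ at the corresponding entries of the test. By (8) and Lemma 2(ii), this is at most $G^2R^{-\gamma-3/2}$. Summing over the $R$ colors, the expected number of pairs with equal colors is at most

$$
\frac{r^2}{2}G^2R^{-\gamma-1/2}=\frac r2G^8R^{-\gamma}\le\frac r{2G^2}\le\frac r{2h}.
$$

The number of distinct colors is at least the number of colored indices minus the number of such pairs. Its expectation is therefore at least $r/(2h)$.

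A block of $\Pi_l$ holds at most $4\tau_l/t_l=4G^3$ of the disjoint sets $D_{l,c}$. By (7), a test task meets at least $r/(8hG^3)$ blocks on average. None of these holds $H_l$, and hence

$$
\tau_l\Phi_l\ge\frac{r}{8hG^3\sqrt R}=\frac{G^3}{8h}>\frac G{100}.
$$

This contradicts (5). ∎

### 4.5 Proof of Theorem 1

We have $N_0/t_0=BQ/G+5G=2^{O(h^2)}$ and $N_l/N_{l-1}=1+RG^6+5G^9=2^{O(h)}$. Thus $\kappa=2^{O(h^2)}$. Every task has at most $\max(B,r)=2^{O(h^2)}$ members. Consequently $Y$ is $2^{Ah^2}$-sparse for an absolute constant $A$. Although $N$ itself is much larger, only the ratio $N/t_0$ enters this bound.

Given $k$, take $h=\lfloor\sqrt{(\log k)/A}\rfloor$. For fixed $k$, the numbers $N$, $\kappa$ and $r$ are constants. The number of items, the number of tasks, and the ratios between weights are polynomial in the size of the formula. So $Y$ is constructed in polynomial time.

Propositions 1 and 2 give a gap of $\Omega(2^h/h^2)$, with an absolute implied constant. This exceeds $2^{c\sqrt{\log k}}$ for a suitable $c>0$ and all large $k$. ∎

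## 5 Consequences and optimality

Three related problems inherit the lower bound.

- *Prediction cost.* Given a finitely supported distribution and a threshold $\tau\in(0,1]$, minimize the expected number of classifier calls made by threshold-based PLT prediction with exact node probabilities. This procedure evaluates the root, and the children of every node whose conditional probability of having a positive label below it is at least $\tau$. Here $k$ bounds the number of labels per instance.
- *Binary merging.* Merge $m$ sets along a binary tree so as to minimize the sum of the sizes of the sets at all nodes. Here $k$ bounds the number of sets containing any one element.
- *Bipartite minimum logarithmic arrangement.* Order $m$ documents so as to minimize the sum of $1+\lfloor\log g\rfloor$ over all gaps $g$ between consecutive documents containing a term, summed over all terms. Here $k$ bounds the number of documents per term.

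**Corollary 1.** *For every sufficiently large fixed $k$, each of these problems is NP-hard to approximate within $2^{\Omega(\sqrt{\log k})}$. Without a bound on $k$, these problems and the PLT training cost problem are NP-hard to approximate within any constant.*

The next statement serves to show that the exponent in Theorem 1 has the right order.

**Theorem 2.** *For $k\ge2$, there is a randomized algorithm that, given a $k$-sparse matrix $Y$, runs in time $(nm)^{O(\sqrt{\log k})}$ and returns a tree of expected cost at most $2^{O(\sqrt{\log k})}\,\mathrm{OPT}(Y)$.*

The running time is polynomial for each fixed $k$. Therefore Theorem 1 cannot be improved to $2^{\omega(\sqrt{\log k})}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements are proved in Appendix C.

## 6 Summary

For large fixed $k$, it is NP-hard to approximate the training cost of a PLT on $k$-sparse data within $2^{\Omega(\sqrt{\log k})}$, and the order of the exponent is optimal. The difficulty comes from nesting: a grouping chosen near the leaves must remain affordable at every higher level, and the losses at different levels multiply.

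The result is asymptotic and worst-case. The degree of the polynomial in the reduction grows very quickly with $k$, so the theorem gives no useful numerical bound for benchmark data. It excludes constant ratios for unrestricted $k$, but does not determine the best ratio as a function of $m$. We have also not determined the constant in the exponent, or considered objectives that combine cost with the accuracy of node classifiers.

## A Proof of the result from Section 3

**The matrix.** Let $\mu=\min_e\mu_e$. Replace each task $e$ by $\lceil\mu_e/\mu\rceil$ copies, a number between $\mu_e/\mu$ and $2\mu_e/\mu$. Let $M$ be the total number of copies, and let $q$ be the least prime with $q\ge(4\kappa N^2|I|M)^4$.

For $D\subseteq[N]$, let $\mathbb F_q^D$ be the subspace of vectors supported on $D$, and let $d_D$ be the coordinate projection of $d\in\mathbb F_q^N$ onto it. The labels are the pairs in $I\times\mathbb F_q^N$. For each copy of a task $e$ and each $y,d\in\mathbb F_q^N$, create the example

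$$
I_e\times\{y+j\,d_{D_e}:\ j=0,\dots,\kappa-1\}. \tag{9}
$$

There are $n=Mq^{2N}$ examples. The sparsity and running time are as claimed. Put $\Gamma=\kappa q^{2N}(\log q)/\mu$.

**Proof of (a).** For each block $S$ of state $j$, form the *clusters* $S\times(y+\mathbb F_q^{C(S)})$, one for each coset. The clusters of successive states are nested partitions of the labels, starting with singletons and ending with a single set.

Let $S$ meet $I_e$. An example (9) meets one cluster of $S$ if $D_e\subseteq C(S)$, and at most $\kappa$ otherwise. The sum of $f$ over the clusters of state $j$ is therefore at most

$$
\frac{2\kappa q^{2N}}{\mu}\left(\Phi_j+\frac\Psi\kappa\right). \tag{10}
$$

A cluster of state $j+1$ has at most $|I|q^{s_{j+1}}\le q^{2s_{j+1}}$ labels. Join its subclusters by a balanced binary tree, of depth at most $3s_{j+1}\log q$. By (1) and (10), these joins cost at most $12\Gamma s_{j+1}(\Phi_j+\Psi/\kappa)$ in total. Summing over $j$ and adding $n\le2\Gamma\Psi/\kappa$ proves (a).

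For (b) we need a geometric fact. Call an axis-parallel line *rich* for $U\subseteq\mathbb F_q^N$ if it contains at least $\sqrt q$ points of $U$.

**Lemma 3.** *If $|U|\le q^s$, then at most $Nq^{-1/4}|U|$ points of $U$ lie on more than $4s$ rich lines.*

*Proof.* Start with the set of these points. While some rich line contains at least one but fewer than $q^{1/4}$ remaining points, delete the remaining points on it. There are at most $N|U|/\sqrt q$ rich lines, and each is used at most once. So at most $Nq^{-1/4}|U|$ points are deleted.

Suppose that a nonempty set $U'$ remains, and let $y$ be uniform on $U'$. Every point of $U'$ lies on more than $4s$ axis-parallel lines with at least $q^{1/4}$ points of $U'$ each. The chain rule for entropy, as in Han (1978), gives

$$
\log|U'|=H(y)\ge\sum_{b=1}^NH\bigl(y_b\mid (y_{b'})_{b'\ne b}\bigr)>4s\cdot\tfrac14\log q .
$$

This contradicts $|U|\le q^s$. ∎

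**Proof of (b).** Let $T$ be an optimal tree. Every leaf has $f\le\kappa Mq^N\le q^{N+1}$, and the root has $f=Mq^{2N}>q^{2N}$. Hence, for real $s\in[1,N]$, the nodes with

$$
f(v)\le q^{N+s}<f(\mathrm{pa}(v))
$$

define a partition $\mathcal P_s$ of the labels. These partitions become coarser as $s$ grows, so $F(s)=\sum_{X\in\mathcal P_s}f(X)$ is nonincreasing. By (2), $(\log q)\int_1^NF(s)\,ds\le\mathrm{OPT}(Y)$. For $s\ge2$ it follows that

$$
F(s)\le\frac{2\,\mathrm{OPT}(Y)}{s\log q}. \tag{11}
$$

Fix $s\ge 2$. For $X\in\mathcal P_s$, let $U(X)$ be the projection of $X$ to $\mathbb F_q^N$. Each $y\in U(X)$ is the starting point of at least $q^N$ examples meeting $X$, so $|U(X)|\le q^s$.

Every $y\in\mathbb F_q^N$ now defines a state. Its blocks are the nonempty sets $X_y=\{i:(i,y)\in X\}$, for $X\in\mathcal P_s$. The block $X_y$ holds coordinate $b$ if the line through $y$ in direction $b$ is rich for $U(X)$. We bound the width and the load of this state for a uniform $y$.

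Since $\sum_X|U(X)|\le|I|q^N$, Lemma 3 shows that the width exceeds $4s$ with probability at most $N|I|q^{-1/4}\le1/(4N)$.

For the load, fix $X$ and a task $e$. Let $Z$ be the set of $y$ for which $e$ pays for the block $X_y$. Every point of $Z$ belongs to $U(X)$ and lies on a line that is not rich and has its direction in $D_e$. Therefore $Z$ has density at most $N/\sqrt q$ in each coset of $\mathbb F_q^{D_e}$.

Prescribe a point of $Z$ as the $j$-th term of the progression in (9), and choose $d$ uniformly. Since $q>\kappa$ is prime, every other term is uniform on the same coset. With probability at least $1-\kappa N/\sqrt q\ge1/2$, no other term lies in $Z$. Thus each copy of $e$ has at least $\kappa q^N|Z|/2$ examples with exactly one term in $Z$, and all of them meet $X$. Summing over $X$ and $e$ and using (11), we obtain

$$
\mathbb E_y\Phi\le\frac{2\mu F(s)}{\kappa q^{2N}}\le\frac{4\,\mathrm{OPT}(Y)}{s\,\Gamma}.
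$$

Use the same $y$ for $s=\tau_0,\dots,\tau_h$. The resulting partitions are nested. As $h+1\le N$, all width bounds hold with probability at least $3/4$. By Markov's inequality, the required bound on $\sum_l\tau_l\Phi_l$ holds with probability at least $1/2$. Some $y$ satisfies both. ∎

## B Proof of the result from Section 4.1

We use the following two theorems.

- **Håstad (2001).** For every $\varepsilon>0$, given linear equations over $\mathbb F_2$ with three variables each, it is NP-hard to distinguish systems in which a $1-\varepsilon$ fraction can be satisfied from systems in which at most a $1/2+\varepsilon$ fraction can be satisfied.
- **Raz (1998).** If a two-prover one-round game has value at most $1-\delta$, then its $\nu$-fold parallel repetition has value at most $2^{-c'\nu}$. The constant $c'>0$ depends only on $\delta$ and on the sizes of the answer sets.

Take $\varepsilon=1/(5\nu r)$. Make three copies of each variable, and replace each equation $x+y+z=b$ by

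$$
x^{(1)}+y^{(2)}+z^{(3)}=b,\qquad y^{(1)}+z^{(2)}+x^{(3)}=b,\qquad z^{(1)}+x^{(2)}+y^{(3)}=b .
$$

Each variable now occupies the same position in all its equations. In the positive case a $1-\varepsilon$ fraction can still be satisfied. If all three new equations hold, then the sums of the three copies satisfy the original equation. So in the negative case every assignment violates at least a fraction $(1/2-\varepsilon)/3\ge1/10$.

Consider the game in which one prover receives a uniform equation and answers with a solution of it. The other receives a uniform variable of that equation and answers with a bit. They win if the answers agree. In the negative case the value is at most $29/30$. The repeated game then has value at most $R^{-\gamma}$, for an absolute $\gamma>0$.

Let $\Omega$ be the set of $\nu$-tuples of equations. Identify $K$ with the subspace of $(\mathbb F_2^3)^\nu$ in which each triple has even weight. The allowed answers to $a\in\Omega$ form a coset $o_a+K$. A question $u$ to the second prover determines one position in each triple, and hence a linear projection $\pi_u:(\mathbb F_2^3)^\nu\to\mathbb F_2^\nu$. On $K$ this map is onto, with fibers of size $\sqrt R$.

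To draw a test, choose $u$ from its marginal distribution and a uniform $b\in\mathbb F_2^\nu$. Independently for $j\in[r]$, choose $a_j$ from its conditional distribution given $u$, and choose $x_j\in K$ uniformly subject to $\pi_u(o_{a_j}+x_j)=b$. Each entry is uniform on $\Omega\times K$. For fixed $\nu$ and $r$, the distribution can be listed in polynomial time, and its nonzero probabilities are at least inverse polynomial.

*Proof of (i).* Fix an assignment satisfying a $1-\varepsilon$ fraction of the equations. If it satisfies all equations of $a$, choose $\alpha(a)$ so that $o_a+\alpha(a)$ is its restriction to $a$. Otherwise choose $\alpha(a)$ arbitrarily.

For every $a_j$ of the first kind, $\pi_u(x_j+\alpha(a_j))$ equals $b$ plus the values assigned to $u$. These indices give at most $\sqrt R$ distinct colors. The expected number of other indices is at most $r\nu\varepsilon<1$.

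*Proof of (ii).* Given $u,a_j,a_{j'}$, the pair $(x_j,x_{j'})$ is uniform on the $R^{3/2}$ pairs with $\pi_u(o_{a_j}+x_j)=\pi_u(o_{a_{j'}}+x_{j'})$.

Let the first prover answer $a$ by $o_a+x$ with probability $\varphi(a,x)/\lambda$, and arbitrarily with the remaining probability. Let the second prover sample $a'$ given $u$, answer it in the same way, and apply $\pi_u$. They win with probability at least $R^{3/2}\lambda^{-2}\,\mathbb E[\varphi(a_j,x_j)\varphi(a_{j'},x_{j'})]$. This is at most $R^{-\gamma}$. ∎

## C Proofs of the results from Section 5

### C.1 Proof of Corollary 1

We use the matrices of Section 4. For prediction, give each row its own instance and take the uniform distribution on rows. All node probabilities are 0 or 1, and the expected number of calls is $c(T,Y)/n$.

For merging, let the $j$-th set consist of the examples with label $j$. A binary tree has merging cost $\sum_vf(v)$. This lies between $c(T,Y)/3$ and $c(T,Y)$, because $f(r_T)=n$. The tree in Proposition 1 is binary, so the gap is preserved up to a factor of 3.

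For arrangement, regard labels as documents and examples as terms. In the positive case, order the labels so that all clusters of Appendix A are intervals. A gap whose endpoints first share a cluster in state $j+1$ costs at most $3s_{j+1}\log q$. The number of such gaps is bounded by (10). The total cost is thus $O(h\Gamma)$.

Conversely, take an order of cost $X$ and let $d=\lceil\log m\rceil$. Shift it by a uniform offset in $\{0,\dots,2^d-1\}$ and place it on the leaves of a complete binary tree of depth $d+1$. The endpoints of a gap $g$ have different ancestors at height $j$ with probability at most $\min(1,g/2^j)$. These probabilities sum to at most $\log g+3$. After unused subtrees are removed, we get $\mathrm{OPT}(Y)=O(X+n\log m)$.

By (4), $n\log m=O(\Gamma\Psi N/\kappa)=O(h\Gamma)$. In the negative case, Proposition 2 therefore gives $X=\Omega(G\Gamma/h)$ for large $h$.

The statement about constant ratios follows by taking $k$ large. ∎

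### C.2 Proof of Theorem 2

We use random-walk neighborhoods (compare Arora et al., 2010), exponential clocks (compare Miller et al., 2013), a labeling relaxation in the style of Kleinberg and Tardos (2002), and the tree rounding of Garg et al. (2000). Notation in this subsection is local, and $e$ denotes an example.

We may take $k$ to be a power of two. Put $h=\lceil\sqrt{\log k}\rceil$, $\rho=2^h$, and $J=(2+\log k)\mathrm{OPT}(Y)$. Let $w_j=f(\{j\})$ and $w(S)=\sum_{j\in S}w_j$, and let $W$ be the total weight. Then $f\le w\le kf$ and $W\le\mathrm{OPT}(Y)$.

Put $\delta_j=\log(2W/w_j)\ge1$, and let $\Lambda_j$ be the power of two with $\Lambda_j\le\delta_j<2\Lambda_j$. For $l\in[h]$, divide each interval $[\Lambda,2\Lambda)$ into $\rho^l$ equal *bands*. Label $j$ lies in the band containing $\delta_j$.

A *hierarchy* is a sequence of successively finer partitions $\Pi_1,\dots,\Pi_h$ of the labels, in which each block $S\in\Pi_l$ lies in one band of level $l$. Write $s(S)$ for the length of that band. The *potential* of the hierarchy is

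$$
\Theta=\sum_l\sum_{S\in\Pi_l}s(S)f(S).
$$

**Step 1: a hierarchy from an optimal tree.** For $x\ge0$, let $F(x)$ be the sum of $f$ over the maximal subtrees of weight at most $2W2^{-x}$. For $x\le1$ this is the whole tree. By (2) and $f\le w\le kf$,

$$
\int_0^\infty F(x)\,dx\le n+\sum_{v\ne r_T}f(v)\log\frac{w(\mathrm{pa}(v))}{w(v)}\le J .
$$

Also $kF(x)\ge\sum_{j:\delta_j\ge x}w_j$, which gives

$$
\sum_jw_j\Lambda_j\le kJ. \tag{12}
$$

The lengths of the $h$ bands containing $j$ sum to at most $\Lambda_j$. So making $j$ a singleton at all levels adds at most $w_j\Lambda_j$ to the potential.

Partition the labels of a band $[a,a+s)$ by the maximal subtrees for $x=a-s$. These partitions form a hierarchy, and each block has at most $2^{2s}$ labels. By subadditivity, the band contributes at most $\int_{a-s}^aF$ to the potential. At a fixed level, almost every $x$ lies in at most two of these integration intervals. Hence $\Theta\le2hJ$.

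**Step 2: containers.** Let $P(j,j')$ be the number of examples containing both $j$ and $j'$, divided by $kw_j$. This matrix is substochastic, and $\sum_jw_jP(j,j')\le w_{j'}$. For a label $a$, put $g_a=\sum_{t\ge0}(P/2)^t\mathbf 1_a$ and $g_a(e)=\max_{j\in e}g_a(j)$. Since $g_a=\mathbf 1_a+Pg_a/2$,

$$
g_a(a)\ge1,\qquad \sum_jw_jg_a(j)\le2w_a,\qquad \frac1{w_j}\sum_{e\ni j}g_a(e)\le2k\,g_a(j). \tag{13}
$$

Let $\theta=1/(2\log k)$. If the level-$l$ band of $a$ has length $s$, define the *container* $\mathcal C_l(a)$ as the set of labels $j$ in that band with $g_a(j)^\theta\ge2^{-2s}/k$. It contains $a$. By (13), its size is at most $2^{\beta(s+1)}$, where $\beta=5\log^2k$. Containers can be computed from $Y$.

We claim that some hierarchy of potential $2^{O(h)}J$ has every block inside a container of its level.

For each block $S$ from Step 1, at each level, draw independent unit exponential variables $E_a$, $a\in S$. A label $j\in S$ chooses the center $a$ maximizing the score $g_a(j)^\theta/E_a$. It chooses $a$ with probability $g_a(j)^\theta/Z_j$, where $Z_j=\sum_{a\in S}g_a(j)^\theta\ge1$. Thus $j$ lies outside the container of its center with probability at most $1/k$. If this happens at any level, make $j$ a singleton at all levels. Group the other labels at level $l$ by their first $l$ centers.

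For an example $e$ meeting $S$, let $a^*$ maximize $g_a(e)^\theta/E_a$. For $j\in e\cap S$, call $(j,e)$ *bad* if $g_{a^*}(e)>k^4g_{a^*}(j)$. We have $\Pr(a^*=a)\le g_a(e)^\theta/Z_j$, and $t^\theta\le t/k^2$ for $t>k^4$. By (13), the probability of being bad, averaged over $e\ni j$, is at most $2/k$.

If $(j,e)$ is not bad, then the score for $e$ of the center chosen by $j$ is within a factor $k^{4\theta}=4$ of the best. A given $a$ has this property with probability at most $4g_a(e)^\theta/\sum_{b\in S}g_b(e)^\theta$. So the expected number of such centers is at most 4.

The levels are independent. Charging bad pairs and singletons separately and using (12), the expected new potential is at most $4^h\cdot2hJ+3hJ$. This proves the claim.

**Step 3: a linear program.** For each sequence of centers $p=(a_1,\dots,a_l)$, $l\le h$, and each label $j$, introduce $x_{p,j}\ge0$. Require $x_{\emptyset,j}=1$, and $\sum_ax_{pa,j}=x_{p,j}$ for $l<h$. For $l\ge1$, require $x_{p,j}=0$ unless $j\in\mathcal C_l(a_l)$. Let $s(p)$ be the length of the level-$l$ band of $a_l$, and minimize

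$$
\sum_{p\ne\emptyset}s(p)\sum_e\max_{j\in e}x_{p,j}.
$$

This linear program has size $(nm)^{O(h)}$. By Step 2 its value is at most $2^{O(h)}J$.

**Step 4: rounding.** Round each positive $x_{p,j}$ up to an integer power $u_{p,j}$ of $\rho$. The *signature* of $j$ at $p$ is the sequence of these rounded values along the prefixes of $p$. The pairs consisting of a sequence $p$ and a signature at $p$ form a rooted tree. Give each node a capacity $u$ equal to the last entry of its signature.

Keep the root. Independently keep each child of a kept node with probability equal to its capacity divided by that of its parent. Every node is then kept with probability $u$.

For a label $j$, let $X_j$ be the sum of $x_{p,j}/u_{p,j}$ over the kept leaves carrying its signature. Then $\mathbb EX_j=1$. Grouping pairs of leaves by their lowest common ancestor gives $\mathbb EX_j^2\le\sum_px_{p,j}^2/u_{p,j}\le h+1$. So one of these leaves is kept with probability at least $1/(h+1)$.

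Repeat the sampling $O(h\log k)$ times. Each label then has a kept leaf with probability at least $1-1/k$, and we assign it to one. The other labels become singletons, at expected potential at most $J$ by (12). This gives a hierarchy whose blocks lie in containers. Its expected potential is at most

$$
J+O(h\log k)\sum_{p\ne\emptyset}s(p)\sum_e\ \sum_{\substack{\text{distinct signatures at }p\\ \text{of labels in }e}}u. \tag{14}
$$

To bound this sum, fix $j\in e$ and draw a path $p_0,\dots,p_h$ according to $x_{\cdot,j}$. Put $M_p=\sum_{j'\in e}x_{p,j'}$ and $\lambda_l=M_{p_l}/x_{p_l,j}$. Then $\lambda_l\ge1$, $\lambda_0\le k$, and $\mathbb E[\lambda_{l+1}\mid p_l]\le\lambda_l$. Hence

$$
\mathbb E\prod_{l<h}\max(1,\lambda_{l+1}/\lambda_l)\le2^h.
$$

With probability at least $1-1/k$, the increases of $\log\lambda_l$ sum to at most $h+\log k$. The total variation of $\log\lambda_l$ is then at most $2h+3\log k\le5h^2$. Call $(p,j)$ *typical* for $e$ if the variation along $p$ is at most $5h^2$. By (12) and $u_{p,j}\le\rho x_{p,j}$, atypical pairs contribute at most $\rho J$ to the triple sum in (14).

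Now fix $p$ and $e$. A signature is determined by the integers $\lfloor\log_\rho M_{p_l}\rfloor-\log_\rho u_{p_l,j}$, which lie in $(\log_\rho\lambda_l-2,\ \log_\rho\lambda_l]$. The first of them is fixed. For a typical pair their total variation is at most $7h$, so there are only $2^{O(h)}$ typical signatures. Each has capacity at most $\rho\max_{j\in e}x_{p,j}$. Thus (14) is at most $2^{O(h)}J$.

**Step 5: the tree.** Let $\Theta$ be the potential of the rounded hierarchy. Inside each block, join its subblocks by a balanced binary tree; at level $h$, join its labels. The depth is $O(\beta(s+1))$, where $s$ is the band length of the block. By (1), these joins cost $O(\beta\rho\Theta+\beta hW)$ at levels $1,\dots,h-1$. At level $h$ they cost $O(\beta J)$, by (12) and $\rho^h\ge k$.

Finally, use Kraft's inequality to join the blocks $S\in\Pi_1$ at depths at most $\lceil\log(W/w(S))\rceil\le2\rho s(S)$. This costs $O(\rho\Theta)$. The expected total cost is $2^{O(h)}J=2^{O(\sqrt{\log k})}\,\mathrm{OPT}(Y)$. ∎
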